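# The exact limits of regime learning in large Markov-switching VARs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Large Markov-switching vector autoregressions (MS-VARs) are fitted with about as many parameters as observations. Existing theory instead treats settings where the parameters can be estimated consistently, and it assumes a starting value near the truth. We study the two-regime Gaussian model when the number $K$ of parameters per regime is proportional to the sample size $T$. We bound the risk of every estimator from below, and we give a polynomial-time EM-type algorithm that needs no starting value, sparsity or concavity. Both bounds come from one fixed-point equation for a univariate Hamilton model. They coincide for all chains with equal staying probabilities, and for every other chain on an explicit range of signal strengths. In these cases we obtain the exact asymptotic minimax risk and a sharp phase transition: the regimes can be learned if and only if the variance of the standardized parameters across regimes exceeds $\sqrt{(K/T)(1-\lambda^2)/(1+\lambda^2)}$, where $\lambda$ is the autocorrelation of the chain.

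## 1. Model

We ask when the regimes of a large MS-VAR can be learned from data, and how well. The model is

$$
y_t=A(S_t)w_t+\Sigma(S_t)^{1/2}\varepsilon_t,\qquad w_t=(y_{t-1}^\top,\dots,y_{t-p}^\top)^\top,\qquad t=1,\dots,T. \tag{1}
$$

Here $y_t\in\mathbb R^d$, $w_1=0$, and the $\varepsilon_t$ are independent $N(0,I)$. The latent state $S_t\in\{1,2\}$ is a stationary Markov chain independent of the errors. It has transition probabilities $p_{i\to j}$, stationary law $(\pi_1,\pi_2)$ and autocorrelation $\lambda=p_{1\to1}+p_{2\to2}-1$. Each regime has $K=pd^2+d(d+1)/2$ parameters, and we let $K/T\to\kappa\in(0,\infty)$.

This limit is suggested by Maung (2021), who proposes Lasso and SCAD estimators for large MS-VARs and applies them to a two-regime system with 711 parameters and 787 observations. His theorems require $o(T)$ candidate parameters, of which $o(T^{1/4})$ are nonzero. They also place the first-stage estimate in a region around the truth where the log-likelihood is concave. Li, Safikhani and Shojaie (2022) allow high dimension under sparsity, but assume that the population EM map contracts on a ball containing the starting value. Monbet and Ailliot (2017) and Chavez-Martinez et al. (2023) propose related estimators. None of this work determines whether modelling the regimes can improve a forecast when $K$ and $T$ are comparable.

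Let $\Delta$ be the variance of the standardized parameter vector across regimes, defined in Section 2, and put

$$
\Delta_*=\sqrt{\kappa\,\frac{1-\lambda^2}{1+\lambda^2}}. \tag{2}
$$

Suppose first that $p_{1\to1}=p_{2\to2}$. If $\Delta\le\Delta_*$, no method improves uniformly on ignoring the regimes. If $\Delta>\Delta_*$, the whole system is worth exactly one series $\sqrt{q_*}\,\sigma_t+N(0,1)$ with known parameters, where $\sigma_t$ is the standardized state and $q_*>0$ solves a scalar equation. An algorithm using $O(T^3)$ operations comes arbitrarily close to the resulting minimax risk. Both of our bounds hold for every two-state chain, and they match whenever two roots of the scalar equation agree.

The closest results concern location mixtures. For independent labels, the threshold $\sqrt\kappa$ is that of Baik, Ben Arous and Péché (2005), and the Bayes risk was found by Lesieur et al. (2016) and Miolane (2017). For Markov labels, Zhang and Weinberger (2022) and Karagulyan and Ndaoud (2024) obtain minimax rates. Kaddouri and Ndaoud (2026) obtain clustering rates and the sharp threshold for recovering all labels. These three papers do not give the exact risk, or the exact onset of learning, at bounded signal strength.

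For a signal in additive white noise, Chen, Mourrat and Xia (2022) treat dependent priors, and Berthier, Montanari and Nguyen (2020) and Lovig, Wang and Fan (2025) analyse message passing with non-separable updates. Those results do not cover (1). Its $KT$ score coordinates are generated by only $dT$ shocks, and its regressors depend on past states and on the unknown parameter.

Our lower bound adapts the Hamilton–Jacobi method of Mourrat (2021), with sample size as the time variable, as in Reeves and Pfister (2019). It uses a perturbation of the kind found in Barbier and Macris (2019). The algorithm combines cross-fitting (Chernozhukov et al., 2018), the correction term of message passing, and self-avoiding products (Massoulié, 2014; Hopkins and Steurer, 2017). Uniqueness of the fixed point uses a channel comparison of Evans et al. (2000), which Yu and Polyanskiy (2024) applied to a related uniqueness problem.

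Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results, Section 5 calibrates them, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem formulation

### 2.1 Notation and the regime contrast

Let $\sigma_t=(1\{S_t=1\}-\pi_1)/\sqrt{\pi_1\pi_2}$, so that $E\sigma_t=0$ and $E\sigma_s\sigma_t=\lambda^{|t-s|}$. Put $\bar A=EA(S_t)$ and $\bar\Sigma=E\Sigma(S_t)$. Let $\Gamma$ be the stationary covariance of $w_t$ in the linear VAR with these parameters. We can then write

$$
A(S_t)=\bar A+\sigma_t\bar\Sigma^{1/2}\theta_A\Gamma^{-1/2},\qquad
\Sigma(S_t)=\bar\Sigma^{1/2}(I+\sqrt2\,\sigma_t\theta_\Sigma)\bar\Sigma^{1/2}.
$$

The *contrast* $\theta=(\theta_A,\theta_\Sigma)$ lies in the $K$-dimensional space $\mathbb H=\mathbb R^{d\times pd}\times\mathrm{Sym}_d$, with the trace inner product. We also allow the model in which only the coefficients switch. In that case the second block is dropped throughout and $K=pd^2$.

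We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{op}$ for operator norms. For $u\in\mathbb H$, $\varsigma(u)$ is the largest singular value of its blocks. The signal strength $\Delta$ is the limit of $\|\theta\|^2$.

### 2.2 Measures of performance

A unit vector $\hat u\in\mathbb H$ is judged by its squared overlap $\langle\hat u,\theta\rangle^2$. An estimate of the regime component in force at date $T+j$ is judged by

$$
R_j(\hat\vartheta)=E\|\hat\vartheta-\sigma_{T+j}\theta\|^2 .
$$

The integer $j$ is fixed. Negative, zero and positive values correspond to dating, nowcasting and forecasting. Neither criterion depends on how the regimes are labelled. Ignoring the regimes means taking $\hat\vartheta=0$, which has limiting risk $\Delta$.

When only the coefficients switch, we also consider a data-based correction $\hat r$ to the linear forecast, with excess mean squared error

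$$
R^F(\hat r)=E\|\bar\Sigma^{-1/2}(y_{T+1}-\bar Aw_{T+1}-\hat r)\|^2-d .
$$

### 2.3 A univariate benchmark

Consider the following version of the model of Hamilton (1989), with known parameters and independent standard normal $\zeta_t$:

$$
\xi_t=\sqrt q\,\sigma_t+\zeta_t,\qquad t\in\mathbb Z. \tag{3}
$$

The shares of the state's variance explained by the full sample, and by the sample up to date zero, are

$$
m(q)=E\big[E(\sigma_0\mid\xi_t,\ t\in\mathbb Z)^2\big],\qquad m_j(q)=E\big[E(\sigma_j\mid\xi_t,\ t\le0)^2\big].
$$

Our fixed-point equation is

$$
q=\Psi(q):=\frac{\Delta^2m(q)}{\kappa+\Delta\,m(q)}. \tag{4}
$$

Zero is always a solution. Let $q_+$ be the largest solution. Let $q_-$ be the smallest positive solution if $\Delta>\Delta_*$, and zero otherwise.

## 3. A cross-fitted EM algorithm

When $K$ is comparable to $T$, an observation has a non-negligible effect on the parameters used to classify it. We remove this effect by nested cross-fitting.

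The tuning constants are $\epsilon\in(0,1/5)$ and integers $L,J,k_0,k_1,B$. Divide the sample, in order, into a pilot segment, a start-up segment, $B$ blocks of equal length $n$, and a final segment ending at $T$. The three named segments have length $\lfloor\epsilon T\rfloor$. Leave gaps of $\ell=\lceil\log^2T\rceil$ dates between consecutive pieces.

Fit a linear VAR to the pilot segment by least squares. This gives $\hat A$, the residual covariance $\hat\Sigma$ and the regressor second-moment matrix $\hat\Gamma$. At later dates form the scores

$$
e_t=\hat\Sigma^{-1/2}(y_t-\hat Aw_t),\qquad x_t=\hat\Gamma^{-1/2}w_t,\qquad z_t=\big(e_tx_t^\top,\ (e_te_t^\top-I)/\sqrt2\big)\in\mathbb H. \tag{5}
$$

We treat scores as $K$-vectors, and $\check z_t$ denotes $z_t$ demeaned within its own piece of the sample. To *clip* an element of $\mathbb H$, normalize it, cap the singular values of its blocks at $1/\log T$, and normalize again.

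**Initial value.** For $r\in\{i/L:|i|<L\}$, take weights $\varpi_i\propto r^{|i|}1\{|i|\le L\}$ with $\varpi_0>0$ and $\sum\varpi_i^2=1$. For each block $b$ put

$$
H_b^r=n^{-1}\sum_{t,s\in b}\varpi_{t-s}\check z_t\check z_s^\top-\varpi_0I .
$$

Let $\mathcal B$ be a set of $B-k_1$ blocks and $\nu^2=K/((1-5\epsilon)T)$. Let $U^r$ be $\nu^{-k_0}$ times the average of $H^r_{b_1}\cdots H^r_{b_{k_0}}$ over all ordered choices of distinct blocks in $\mathcal B$. This matrix is symmetric. Put $V=\sum_r\chi(U^r)$, where $\chi$ is $0$ below $1/4$, $1$ above $1/2$, and linear in between.

Let $H_0+I$ be the sample covariance of every $J$th score in the start-up segment. Define $u_0(\mathcal B)$ as the clipped leading eigenvector of $VH_0V$.

For $k=1,\dots,k_1$ and each set $\mathcal B$ of $B-k_1+k$ blocks, perform the next two steps.

**E-step.** For $b\in\mathcal B$, take $u=u_{k-1}(\mathcal B\setminus b)$ and form $\xi_t=\langle u,\check z_t\rangle$ for $t\in b$. Fit (3) by matching the sample variance, first autocovariance and third moment to

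$$
1+q,\qquad q\lambda,\qquad q^{3/2}(\pi_2-\pi_1)/\sqrt{\pi_1\pi_2}.
$$

Under the fitted model, compute the mean $\hat\sigma_t$ and variance $\hat v_t$ of $\sigma_t$ given $\xi_{t-L},\dots,\xi_{t+L}$.

**M-step.** Summing over dates whose window lies in $b$, put

$$
g_b=n^{-1}\sum_t\big(\hat\sigma_t\check z_t-\sqrt{\hat q}\,\hat v_t\,u\big).
$$

Flip signs so that each $g_b$ has a nonnegative inner product with the first. Let $u_k(\mathcal B)$ be their clipped average.

**Output.** Let $\hat u=u_{k_1}(\{1,\dots,B\})$. Fit (3) to $\xi_t=\langle\hat u,\check z_t\rangle$ on the final segment, and return

$$
\hat\vartheta=\sqrt{\hat q}\;\hat E(\sigma_{T+j}\mid\xi_{T-L},\dots,\xi_T)\,\hat u,
$$

with the scalar factor truncated to $[-1/\epsilon,1/\epsilon]$. For $j=1$ the forecast correction is $\hat r=\hat\Sigma^{1/2}\hat\vartheta_Ax_{T+1}$. If any step is undefined, return $\hat\vartheta=0$ and any unit vector.

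The procedure uses a bounded number of products and spectral decompositions of matrices of order $O(T)$. Its cost is therefore $O(T^3)$, with a constant that depends on the tuning and can be large.

## 4. Asymptotic theory

### 4.1 Regularity conditions

**(A1)** The probabilities $p_{1\to1},p_{2\to2}\in(0,1)$ are fixed.

**(A2)** The lag order $p$ is fixed and $K/T\to\kappa\in(0,\infty)$.

**(A3)** For constants $C_0$ and $\rho<1$, we have $C_0^{-1}I\preceq\bar\Sigma\preceq C_0I$, and the companion matrix $\mathbf A$ of $\bar A$ satisfies $\|\mathbf A^k\|_{op}\le C_0\rho^k$ for all $k$.

**(A4)** For constants $\Delta>0$ and $a\in(0,1/2)$, and with $\delta=d^{-a}$, we have $|\|\theta\|^2-\Delta|\le\delta$ and $\varsigma(\theta)\le\delta$.

**Remarks.** No condition is placed on the likelihood surface, and $\bar A$ and $\bar\Sigma$ may be dense. Condition (A4) says that no single combination of the series carries a fixed share of the contrast. It admits sparse contrasts, such as diagonal ones. A bounded $\Delta$ is the scale at which the state is visible but uncertain even when the parameters are known.

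### 4.2 Asymptotic results

Define

$$
c(x)=\frac{1+x^2}{1-x^2},\qquad
\tau=\tanh\Big|\frac14\log\frac{p_{1\to1}p_{2\to2}}{p_{1\to2}p_{2\to1}}\Big|,\qquad
\Delta_0=\min\Big\{1,\ \frac{486(\pi_1\pi_2)^3}{1+6\tau^2/(1-\tau^2)^2}\Big\}.
$$

**Proposition 1.** *Assume (A1).*

1. *The functions $m$ and $m_j$ are continuous and nondecreasing, and $m(q)/q\to c(\lambda)$ as $q\downarrow0$. In particular, $q_-$ is well defined.*
2. *If $\Delta^2c(\tau)\le4\pi_1\pi_2\kappa$, then $q_+=0$.*
3. *If $p_{1\to1}=p_{2\to2}$, or if $\Delta\le\Delta_0$, then $q_-=q_+$.*

The first theorem applies to all estimators, whatever their computational cost.

**Theorem 1.** *Assume (A1)–(A3), and let $\theta$ range over (A4). All estimators $\hat u$ and $\hat\vartheta$, including those that use $\bar A$, $\bar\Sigma$, $\Delta$ and the transition probabilities, satisfy*

$$
\limsup_{T}\inf_\theta E\langle\hat u,\theta\rangle^2\le q_+,\qquad
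\liminf_T\sup_\theta R_j(\hat\vartheta)\ge\Delta-q_+m_j(q_+).
$$

*If only the coefficients switch, the bound for $R_1$ also holds for $R^F$.*

**Theorem 2.** *Assume (A1), (A2) and $\Delta>\Delta_*$. Fix $j$ and $\eta>0$. There are tuning constants, depending only on $j$, $\eta$ and the constants in (A1)–(A4), for which the algorithm of Section 3 satisfies*

$$
\liminf_T\inf E\langle\hat u,\theta\rangle^2\ge q_--\eta,\qquad
\limsup_T\sup R_j(\hat\vartheta)\le\Delta-q_-m_j(q_-)+\eta .
$$

*The infimum and supremum are over all $(\bar A,\bar\Sigma,\theta)$ satisfying (A3) and (A4). If only the coefficients switch, the bound for $R_1$ also holds for $R^F$.*

Combining the two theorems, and using $\hat\vartheta=0$ when $\Delta\le\Delta_*$, gives the main conclusion.

**Corollary 1.** *Suppose that $q_-=q_+=q_*$, as holds in both cases of Proposition 1(3). Then the minimax risk over (A3) and (A4) satisfies*

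$$
\lim_{T\to\infty}\ \inf_{\hat\vartheta}\ \sup R_j(\hat\vartheta)=\Delta-q_*\,m_j(q_*).
$$

*This value can be approached arbitrarily closely in time $O(T^3)$, and $q_*>0$ if and only if $\Delta>\Delta_*$.*

Thus not knowing the average dynamics, or the exact transition probabilities, costs nothing in learning the regime component. Not knowing $\theta$ reduces the usable signal from $\Delta$ to $q_*$.

## 5. A calibration to return predictability

Maung (2021) has $d=15$, $p=1$ and $T=787$, and estimates staying probabilities of $0.79$ and $0.88$. Leaving out intercepts, $K=345$. These values give $\lambda=0.67$, $\Delta_*\approx0.41$ and $\Delta_0\approx0.57$. Since $\Delta_*<\Delta_0$, the threshold (2) is exact for this chain. Without persistence it would be about $0.66$. At the threshold, persistence acts like a sample that is $c(\lambda)\approx2.6$ times longer.

If only the coefficients switch, $\Delta/d$ is the average ratio, per standardized equation, of regime-driven predictable variance to error variance. The threshold becomes

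$$
\frac\Delta d>\sqrt{\frac pT\cdot\frac{1-\lambda^2}{1+\lambda^2}}.
$$

The right side does not involve $d$, and here it is about $2.2\%$. Adding series therefore moves a system across the threshold only if it raises the average signal per equation.

These figures are limit formulas evaluated at $d=15$. We have not assessed their finite-sample accuracy, and they do not say on which side of the threshold that application lies.

## 6. Concluding remarks

When parameters and observations are comparable in number, learning two regimes reduces to the scalar equation (4), and no starting value is needed.

Three questions remain open. For very unbalanced chains $q_-$ and $q_+$ can differ, and we then have bounds but not the exact risk. The lower bound uses dense contrasts, so a known strong sparsity restriction may lower the threshold. Finally, we have not treated more than two regimes, exogenous regressors or non-Gaussian errors.

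## Appendix A. Proofs for Section 4

Constants $C$ do not depend on $T$, and "w.h.p." means with probability tending to one. We use the error loading $\bar\Sigma^{1/2}(I+\sqrt2\sigma_t\theta_\Sigma)^{1/2}$, which leaves the law of the data unchanged.

Generate the chain from independent uniforms $\upsilon_t$ by setting $S_t=1$ if and only if $\upsilon_t\le p_{S_{t-1}\to1}$. Two copies driven by the same uniforms merge at each step with probability $1-|\lambda|$. Write $\omega_t=(\varepsilon_t,\upsilon_t)$.

We use three standard facts.

**(F1)** Finitely many degree-two polynomials in a standard Gaussian vector are jointly asymptotically normal if their means and covariances converge and the operator norms of their quadratic parts vanish. This follows by diagonalizing a linear combination.

**(F2)** Let $dY_h=X\,dh+dW_h$, with $X$ a bounded random vector and $W$ an independent Brownian motion. Let $Z$ be the likelihood ratio against $X=0$. Let $\hat X$, $\mathsf V$ and $\mathsf T$ be the posterior mean, covariance and third central moment. With $\tilde W$ the innovation Brownian motion, the filtering equations (Liptser and Shiryaev, 2001) give

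$$
d\log Z=\langle\hat X,d\tilde W\rangle+\tfrac12\|\hat X\|^2dh,\qquad d\hat X=\mathsf V\,d\tilde W,\qquad d\mathsf V=\mathsf T\,d\tilde W-\mathsf V^2dh .
$$

**(F3)** (Adamczak et al., 2011, Theorem 1.) Let $X_1,\dots,X_N\in\mathbb R^k$ be independent, with $k\le N$. Suppose that $\|X_i\|\le C\sqrt k$ and $E\exp(|\langle X_i,v\rangle|/C)\le2$ for all unit $v$. Then, with probability at least $1-2e^{-\sqrt k/C'}$,

$$
\Big\|N^{-1}\sum_i(X_iX_i^\top-EX_iX_i^\top)\Big\|_{op}\le C'\sqrt{k/N},
$$

where $C'$ depends only on $C$.

**Lemma 1.** *Assume (A3), $\|\theta\|\le C$ and $\varsigma(\theta)\to0$. The eigenvalues of $\Gamma$ lie in $[1/C,C]$. Given the states, $y_t=\sum_{s\le t}\Phi_{ts}\varepsilon_s$. If $\Phi^0_{ts}$ is the value at $\theta=0$, then for some $\rho_1<1$,*

$$
\|\Phi_{ts}\|_{op}+\|\Phi_{ts}-\Phi^0_{ts}\|\le C\rho_1^{t-s},\qquad \|\Phi_{ts}-\Phi^0_{ts}\|_{op}\le C\varsigma(\theta)\rho_1^{t-s}.
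$$

*Proof.* The upper bound on $\Gamma$ follows from (A3). In the linear VAR, given $w_{t-p}$, the last $p$ errors enter $w_t$ through a block triangular matrix. Its inverse is built from $I$ and the blocks of $-\bar A$, which gives the lower bound.

The norm $\sup_k\rho^{-k}\|\mathbf A^kv\|$ is equivalent to $\|v\|$. In this norm each regime's companion matrix has norm at most $\rho+C\varsigma(\theta)$. This bounds $\Phi_{ts}$, and telescoping the products bounds the differences. ∎

**Lemma 2.** *In (3), condition on any observations and states. The states remain a Markov chain, and the regression of $\sigma_t$ on $\sigma_s$ has slope at most $\tau^{|t-s|}$ in absolute value. Hence information at distance at least $L$ from $t$ changes the posterior mean of $\sigma_t$ by at most $C\tau^L$.*

*Proof.* In either time direction, conditioning rescales the rows and columns of each transition matrix. Unless it makes the rows equal, this preserves the cross-ratio $R$. Two rows with cross-ratio $R$ are within $|\sqrt R-1|/(\sqrt R+1)=\tau$ in total variation, and slopes multiply along the chain. For the last claim, condition on $\sigma_{t-L}$ and $\sigma_{t+L}$. ∎

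### A.1 Proof of Proposition 1

Let $m^{(L)}$ and $m_j^{(L)}$ be the versions of $m$ and $m_j$ that use only dates with $|t|\le L$. They are continuous, and they are nondecreasing because $q$ can be lowered by adding noise. By Lemma 2 they converge uniformly to $m$ and $m_j$. Likewise $\bar m_N(q)=N^{-1}\sum_{t=1}^NE[E(\sigma_t\mid\xi_1,\dots,\xi_N)^2]$ converges to $m$. By (F2),

$$
\bar m_N'=\frac1N\sum_{r,t}E\,\mathsf V_{rt}^2,\qquad
\bar m_N''=\frac1N\sum_{r,s,t}E\big[\mathsf T_{rst}^2-2\mathsf V_{rs}\mathsf V_{st}\mathsf V_{rt}\big].
$$

Put $D=1/(\pi_1\pi_2)$, the squared distance between the two values of $\sigma_t$. For $r\le s\le t$, let $v\le D/4$ be the posterior variance of $\sigma_s$. Let $b_1,b_2$ be the slopes of $\sigma_r,\sigma_t$ on $\sigma_s$. Conditional independence given $\sigma_s$ yields

$$
\mathsf V_{rs}=b_1v,\qquad\mathsf V_{st}=b_2v,\qquad\mathsf V_{rt}=b_1b_2v,\qquad\mathsf T_{rst}^2=b_1^2b_2^2v^2(D-4v).
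$$

The summand of $\bar m_N''$ is therefore $b_1^2b_2^2v^2(D-6v)\le\tau^{2(t-r)}D^3/243$. There are $6k$ ordered triples with a given minimum and range $k\ge1$. Hence $\bar m_N''\le2/\Delta_0$, and similarly $|\bar m_N''|\le C$. Since $\bar m_N'(0)\to\sum_i\lambda^{2|i|}=c(\lambda)$, we get $m(q)/q\to c(\lambda)$. If $\Delta>\Delta_*$, then $\Psi(q)>q$ near zero and $\Psi<\Delta$, so $q_-$ exists. This proves part 1.

The positive solutions of (4) are the points $q\in(0,\Delta)$ with

$$
\Delta(\Delta-q)\,m(q)/q=\kappa. \tag{6}
$$

We have $E\mathsf V_{rt}^2\le\tau^{2|r-t|}E\mathsf V_{tt}^2\le\tau^{2|r-t|}D/4$, so $m(q)/q\le c(\tau)D/4$. This proves part 2.

For part 3, it suffices to show that the left side of (6) is strictly decreasing.

*The case $\Delta\le\Delta_0$.* The function $m(q)-q^2/\Delta_0$ is concave and vanishes at zero, so $m(q)/q-q/\Delta_0$ is nonincreasing. For $0<q<q'<\Delta$,

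$$
(\Delta-q)\frac{m(q)}q-(\Delta-q')\frac{m(q')}{q'}\ge(q'-q)\Big[\frac{m(q)}q-\frac{\Delta-q'}{\Delta_0}\Big].
$$

Regressing $\sigma_0$ on $\xi_0$ gives $m(q)/q\ge1/(1+q)$. Also $(1+q)(\Delta-q')<\Delta\le\Delta_0$, because $\Delta\le1$. So the bracket is positive.

*The case $p_{1\to1}=p_{2\to2}$.* Consider symmetric experiments about a uniform sign. Write $\mathcal E\preceq\mathcal E'$ if $\mathcal E$ is a garbling of $\mathcal E'$. By Blackwell's theorem this is the convex order of the posterior means. Let $\mathsf B_r\mathcal E$ be the experiment $\mathcal E$ applied after multiplying the sign by an independent sign of mean $r$. This multiplies the posterior mean by $r$. The order is preserved by $\mathsf B_r$ and by conditionally independent products. For $r\in[0,1]$, the comparison of Evans et al. (2000) is

$$
\mathsf B_r(\mathcal E\otimes\mathcal E')\preceq\mathsf B_r\mathcal E\otimes\mathsf B_r\mathcal E'. \tag{7}
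$$

To check it, condition on the absolute posterior means $x\ge y$ of the two experiments, which are ancillary. On the left, the absolute posterior mean equals $r(x\pm y)/(1\pm xy)$ with probabilities $(1\pm xy)/2$. On the right, $xy$ is replaced by $r^2xy$. The two laws have the same mean, and the two support points of the second enclose those of the first. This gives the convex order.

Let $\mathcal N(q)$ be one observation from (3). It is the weak limit of $k$ conditionally independent signs, each having correlation $\sqrt{q/k}$ with the state. So (7) gives $\mathsf B_r\mathcal N(q)\preceq\mathcal N(r^2q)$.

The $L$ observations on one side of date zero form the experiment $\mathcal E_L(q)=\mathsf B_\lambda(\mathcal N(q)\otimes\mathcal E_{L-1}(q))$. Since $\mathsf B_r$ and $\mathsf B_\lambda$ commute, induction gives $\mathsf B_r\mathcal E_L(q)\preceq\mathcal E_L(r^2q)$. Applying (7) to $\mathcal N\otimes\mathcal E_L\otimes\mathcal E_L$ and comparing second moments gives $r^2m(q)\le m(r^2q)$. Thus $m(q)/q$ is positive and nonincreasing, which suffices. ∎

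### A.2 Proof of Theorem 1

Define $e_t,x_t,z_t$ by (5) with the true $\bar A,\bar\Sigma,\Gamma$, and continue the process beyond $T$. Draw $\theta$ from $N(0,(\Delta/K)I)$ conditioned on the convex set $\{\|\theta\|^2\le2\Delta,\ \varsigma(\theta)\le C_1d^{-1/2}\}$. For large $C_1$ this set has Gaussian probability $1-o(1)$, and (A4) holds w.h.p. Estimates may be projected onto a ball containing the target, so it suffices to bound Bayes risks.

We also reveal $Y_h=h\sqrt K\theta+W_h$, where $W$ is an independent Brownian motion in $\mathbb H$. Let $\mathcal F_{t,h}$ be generated by $y_1,\dots,y_t$ and $(Y_{h'})_{h'\le h}$. Let $\hat\theta_{t,h}$ and $\mathsf V_{t,h}$ be the posterior mean and covariance of $\theta$. The likelihood ratio of these data against $\theta=0$ is

$$
Z_{t,h}=E_{\vartheta,s}\Big[\prod_{r\le t}\Lambda_r(\vartheta,s_r)\,e^{\sqrt K\langle\vartheta,Y_h\rangle-hK\|\vartheta\|^2/2}\Big].
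$$

Here $(\vartheta,s)$ has the prior law of $(\theta,\sigma)$. The factor $\Lambda_r(\vartheta,s_r)$ is the density ratio of $N(s_r\vartheta_Ax_r,\ I+\sqrt2s_r\vartheta_\Sigma)$ to $N(0,I)$, evaluated at $e_r$.

**Step 1: a limiting information function.** Put $F_T(\alpha,h)=K^{-1}E\log Z_{\lfloor\alpha K\rfloor,h}$. By (F2), $2\partial_hF_T=E\|\hat\theta_{\lfloor\alpha K\rfloor,h}\|^2$, which is bounded and nondecreasing in $h$.

Given $(\theta,S)$ and the past, the divergence of the law of $e_{t+1}$ from $N(0,I)$ has bounded expectation. Therefore

$$
0\le E\log(Z_{t+1,h}/Z_{t,h})\le C,\qquad I(\theta;y_{t+1}\mid\mathcal F_{t,h})\le C, \tag{8}
$$

where $I$ denotes mutual information.

From any subsequence we can thus extract one along which $F_T\to F$ locally uniformly. The limit is Lipschitz and convex in $h$. Let $Q$ be twice its right derivative in $h$, so that $0\le Q\le\Delta$. Call $(\alpha,h)$, with $h>0$, *smooth* if $F(\alpha,\cdot)$ is differentiable at $h$. For each $\alpha$ this excludes only countably many $h$.

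By convexity, $Q$ is jointly continuous at smooth points, and there $E\|\hat\theta_{t,h}\|^2\to Q(\alpha,h)$ whenever $t/K\to\alpha$. Conditioning the Gaussian prior changes the minimum mean squared error by $o(1)$, so

$$
Q(0,h)=Q_0(h):=h\Delta^2/(1+h\Delta).
$$

**Step 2: concentration.** Let $t/K$ and $h$ be bounded, and put $\bar\varepsilon=\max_{r\le t}\|\varepsilon_r\|$. All moments of $\bar\varepsilon/\sqrt d$ are bounded, and $\max_r\|y_r\|\le C\bar\varepsilon$ by Lemma 1.

Each $\log\Lambda_r$ is a constant plus a quadratic form in $(y_r,w_r)$ of operator norm $O(d^{-1/2})$. Hence the gradient of $\log Z_{t,h}$ in each $y_r$ is at most $C\bar\varepsilon d^{-1/2}$. Its gradient in $Y_h$ is at most $C\sqrt K$. Apply the Efron–Stein inequality to the independent inputs $S_0,\omega_1,\dots,\omega_t,\theta,W_h$.

- Resampling $S_0$ or one $\omega_r$ alters a number $N$ of states, where $N$ has geometric tails. The path moves by $\sum_s\|y_s-y'_s\|\le C(1+N)\bar\varepsilon$, with the new shock included in $\bar\varepsilon$. These inputs contribute $O(Kd)$ in total.
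- Each $y_r$ is $C\bar\varepsilon$-Lipschitz in $\theta$, so the gradient in $\theta$ is at most $CK(1+\bar\varepsilon^2d^{-1/2})$. By the Brascamp–Lieb inequality, the prior has Poincaré constant at most $\Delta/K$. This input contributes $O(Kd)$.
- The input $W_h$ contributes $O(K)$.

Thus $\operatorname{Var}\log Z_{t,h}=o(K^2)$.

**Step 3: posterior overlaps.** Fix a smooth point, put $q=Q(\alpha,h)$, and let $t/K\to\alpha$. Put $D_\eta=E\|\hat\theta_{t,h+\eta}-\hat\theta_{t,h}\|^2$. The martingale property and smoothness give $\lim_{\eta\downarrow0}\limsup_TD_\eta=0$.

By (F2), $K\int_h^{h+\eta}E\|\mathsf V_{t,h'}\|^2dh'=D_\eta\le C$. Choose $h'$ at which the integrand is at most its average. The law of total covariance then gives $E\|\mathsf V_{t,h}\|\le C(\eta K)^{-1/2}+D_\eta$.

By (F2) and Step 2, $\eta^{-1}\int_h^{h+\eta}\|\hat\theta_{t,h'}\|^2dh'$ has vanishing variance. It is within $C\sqrt{D_\eta}$ of $\|\hat\theta_{t,h}\|^2$ in $L^1$. Letting $T\to\infty$ and then $\eta\downarrow0$, we obtain

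$$
E\|\mathsf V_{t,h}\|\to0,\qquad\|\hat\theta_{t,h}\|^2\to_pq. \tag{9}
$$

The inner product of two independent posterior draws has conditional mean $\|\hat\theta\|^2$ and conditional variance $\|\mathsf V\|^2+2\hat\theta^\top\mathsf V\hat\theta$. It therefore tends to $q$ in probability.

**Step 4: the next $L$ observations.** Assume also that $\alpha>0$, and fix $L$. Let $\mathcal G=\mathcal F_{t,h}\vee\sigma(S_{t+1})$. Given $\mathcal G$, future states are independent of $\theta$. Put $\theta^0=\theta$, and let $\theta^1,\theta^2,\dots$ be further independent draws from the posterior given $\mathcal G$. This posterior has density at most $1/\min p_{i\to j}$ relative to the previous one. Hence $\langle\theta^k,\theta^l\rangle$ tends to $q$ for $k\ne l$, and to $\Delta$ for $k=l$.

We claim that the same limits hold for

$$
\langle\theta^k,\theta^l\rangle_r:=\langle\theta_A^kx_r,\theta_A^lx_r\rangle+\langle\theta^k_\Sigma,\theta^l_\Sigma\rangle,\qquad t<r\le t+L+1. \tag{10}
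$$

The difficulty is that the draws depend on $x_r$. Let $P'$ be the joint law in which the extra draws are instead taken from the posterior given $\mathcal F_{t-\ell,h}$. For a fixed number of draws, (8) gives $\mathrm{KL}(P\|P')\le C\ell$.

Under $P'$, condition on $\mathcal F_{t-\ell,h}$, the states and all the $\theta^k$. By Lemma 1, $x_r$ is Gaussian with covariance $I+O(d^{-1/2})$. Its mean is $O(\rho_1^\ell\sqrt d)$ outside an event of probability $e^{-d}$. The matrix $\theta_A^{k\top}\theta_A^l$ has operator norm $O(1/d)$. By the Hanson–Wright inequality, the event $\mathcal A=\{|\langle\theta^k,\theta^l\rangle_r-\langle\theta^k,\theta^l\rangle|>\eta\}$ has $P'(\mathcal A)\le e^{-d/C_\eta}$ for large $d$. The claim follows from

$$
P(\mathcal A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(\mathcal A))}\to0 .
$$

Now condition on the states, the draws and the data before $r$. Then $e_r=\sigma_r\theta_Ax_r+(I+\sqrt2\sigma_r\theta_\Sigma)^{1/2}\varepsilon_r$. The variables $\langle\theta^k,z_r\rangle$ are degree-two polynomials in $\varepsilon_r$ whose quadratic parts have operator norm $O(d^{-1/2})$. Up to $o_p(1)$, their means are $\sigma_r\langle\theta^k,\theta^0\rangle_r$ and their covariances are $\langle\theta^k,\theta^l\rangle_r$. Applying (F1) at successive dates gives, jointly with the states,

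$$
\langle\theta^k,z_{t+i}\rangle\Rightarrow\sqrt q\,\xi_i+\sqrt{\Delta-q}\,\zeta_i^k,\qquad k\ge1,\quad 1\le i\le L.
$$

Here $\xi$ follows (3), and the $\zeta_i^k$ are further independent standard normals. A second-order expansion of the determinant and the inverse in $\Lambda_r$ gives

$$
\log\Lambda_r(\theta^k,s_r)=s_r\langle\theta^k,z_r\rangle-\tfrac12s_r^2\langle\theta^k,\theta^k\rangle_r+o_p(1).
$$

For a path $s=(s_1,\dots,s_L)$, put $\Lambda(\vartheta,s)=\prod_i\Lambda_{t+i}(\vartheta,s_i)$. Let $\bar\Lambda(s)$ be its integral against the posterior given $\mathcal G$.

On $\{\|x_r\|\le C\sqrt d\}$, the polynomial $\log\Lambda_r(\theta^1,s_r)$ has bounded conditional mean and variance and a quadratic part of vanishing operator norm. So its conditional exponential moments are bounded. Successive conditioning shows that the posterior integral of $\Lambda(\cdot,s)^2$ is $O_p(1)$. Therefore $\bar\Lambda(s)$ is within $O_p(N^{-1/2})$ of an average over $N$ draws, uniformly in $T$. Letting $T\to\infty$ and then $N\to\infty$ gives, jointly in $s$ and the states,

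$$
\bar\Lambda(s)\Rightarrow\exp\sum_{i\le L}\big(\sqrt q\,s_i\xi_i-qs_i^2/2\big). \tag{11}
$$

The right side is the likelihood ratio of the path $s$ in the univariate model.

**Step 5: an equation for $Q$.** Put $\bar\Lambda=\sum_sP(s\mid s_1=\sigma_{t+1})\bar\Lambda(s)$. The variables $\log\bar\Lambda$ are uniformly integrable. Indeed, Jensen's inequality bounds them below by variables bounded in $L^2$. For the upper tail, $\bar\Lambda/\Lambda(\theta,\sigma)$ has mean one and $\log\Lambda(\theta,\sigma)$ is bounded in $L^2$. So $E\log\bar\Lambda$ converges to its univariate counterpart.

In either model, revealing the first state raises this expectation by between $0$ and $\log2$. By (F2), the univariate divergence without that state is $\frac L2\int_0^q\bar m_L$. Hence

$$
\limsup_T\Big|L^{-1}E\log\frac{Z_{t+L,h}}{Z_{t,h}}-\frac12\int_0^q\bar m_L\Big|\le\frac{\log2}L .
$$

Integrate over $\alpha$, using (8) for domination, and let $L\to\infty$. This gives $2\partial_\alpha F=M(Q)$ almost everywhere, where $M(q)=\int_0^qm$. Since $2\partial_hF=Q$, we obtain, in the sense of distributions,

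$$
\partial_\alpha Q=\partial_hM(Q). \tag{12}
$$

Fix $h_0>0$. Define a decreasing sequence by $q_0=\Delta$ and $q_{k+1}=Q_0(h_0+m(q_k)/\kappa)$, and let

$$
\mathcal D_k=\{(\alpha,h):0<\alpha<1/\kappa,\ \ 0<h<h_0+(1/\kappa-\alpha)m(q_k)\}.
$$

We show by induction that $Q\le q_k$ on $\mathcal D_k$. This is clear for $k=0$.

Suppose it holds for $k$. The function $q\mapsto m(q_k)q-M(q)$ is nondecreasing on $[0,q_k]$, and $Q$ is nondecreasing in $h$. So (12) gives $\partial_\alpha Q\le m(q_k)\partial_hQ$ on $\mathcal D_k$. Mollifications of $Q$ are therefore nonincreasing in the direction $(1,-m(q_k))$.

Follow this direction backwards from a smooth point of $\mathcal D_k$. The line stays in $\mathcal D_k$ until it reaches $\alpha=0$, where $Q$ is continuous. Hence $Q(\alpha,h)\le Q_0(h+\alpha m(q_k))\le q_{k+1}$. Monotonicity in $h$ extends this to all of $\mathcal D_k\supseteq\mathcal D_{k+1}$, which completes the induction.

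At smooth points $(1/\kappa,h)$ with $h<h_0$, continuity now gives $Q\le\lim_kq_k$. As $h_0\downarrow0$, this limit decreases to a solution of $q=Q_0(m(q)/\kappa)=\Psi(q)$. Therefore

$$
\lim_{h\downarrow0}Q(1/\kappa,h)\le q_+. \tag{13}
$$

**Step 6: the risks.** Take a smooth point $(1/\kappa,h)$ with value $q$. For any unit estimator,

$$
E[\langle\hat u,\theta\rangle^2\mid\mathcal F_{T,h}]\le\|\hat\theta_{T,h}\|^2+\|\mathsf V_{T,h}\|.
$$

So (9) and (13) give the first assertion.

Next use Step 4 with $t=T-L$ and $L>|j|$. Given $\mathcal G$ and the last $L$ observations, the posterior mean of $\sigma_{T+j}\theta$ is

$$
\bar\Lambda^{-1}\sum_sP(s\mid s_1=\sigma_{t+1})\,E\big(\sigma_{L+j}\mid(\sigma_1,\dots,\sigma_L)=s\big)\,E_{\theta^1}[\Lambda(\theta^1,s)\theta^1].
$$

Write its squared norm using two draws. By Cauchy–Schwarz, $\langle\theta^1,\theta^2\rangle$ may be replaced by $q$ with error $o_p(1)$. By (11), this bounded variable then converges in law to $q\,E(\sigma_{L+j}\mid\sigma_1,\xi_1,\dots,\xi_L)^2$.

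By Lemma 2, the Bayes risk with the extra information tends to $\Delta-qm_j(q)+O(\tau^{L-|j|-1})$. Let $L\to\infty$ and $h\downarrow0$, and use (13). For $R^F$ the target is $\sigma_{T+1}\theta_Ax_{T+1}$. The same argument applies with (10) at $r=T+1$ and with domination by $C\|x_{T+1}\|^2/d$. ∎

### A.3 Proof of Theorem 2

It suffices to argue along an arbitrary sequence of parameters satisfying (A3) and (A4). Write $X\prec a_T$, or $X=O_\prec(a_T)$, if $E\|X/a_T\|^k=O(T^\eta)$ for all $k,\eta>0$, uniformly in any date indices.

We begin with two reductions.

*Pilot estimates.* Given the states, the stacked observations are Gaussian with bounded covariance operator. The Hanson–Wright inequality and a net argument put the pilot second moments within $C\sqrt{d/T}$ of their conditional means, w.h.p. By Lemma 1, the three pilot estimates then have operator-norm error $O(\delta)$. We fix any such values. The algorithm demeans the scores, so we may also subtract from $z_t$ its stationary expectation.

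*Truncation.* Let the truncated score at date $t$ be obtained by restarting the process at $t-\ell$, from zero lags and state 1. By Lemma 1 and the merging of chains, the actual, stationary and truncated scores differ by $O_\prec(T^{-k})$ for every $k$. We compute moments with the stationary scores and run the algorithm on the truncated ones. Each piece of the sample then depends on its own set of innovations $\omega_t$.

On the events established below, all spectral gaps, normalizing constants and sign-determining inner products are bounded away from zero, and the fitted parameters are interior. Up to irrelevant signs, the output is then polynomially Lipschitz in the scores on a ball of inverse polynomial radius. The conclusions therefore transfer to the actual scores.

**Lemma 3.**

*(a) Uniformly in the states, $E(z_t\mid S)=\sigma_t\theta+O(\delta)$ in norm, and $\operatorname{Cov}(z_t,z_s\mid S)=1\{t=s\}I+O(\delta)$ in operator norm. For unit $v$, the variables $\langle v,z_t\rangle$ are uniformly subexponential.*

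*(b) $\langle z_t,z_s\rangle=K1\{t=s\}+O_\prec(\delta K)$.*

*(c) The matrix $\mathbf Z$ with columns $z_t$ satisfies $\|\mathbf Z\|_{op}\prec\sqrt T$, and $\|\mathbf Z\|_{op}\le C\sqrt T$ w.h.p.*

*(d) Given $\epsilon,\eta_0>0$, there are $J$ and $\epsilon_1>0$ such that, for any deterministic projections $\Pi$ of rank at most $\epsilon_1K$, we have $\|\Pi(H_0-\theta\theta^\top)\Pi\|_{op}\le\eta_0$ w.h.p.*

*Proof.* (a) Put $\Gamma_t=\operatorname{Var}(w_t\mid S)$ and $D_t=A(S_t)-\hat A$. Then

$$
E(e_tx_t^\top\mid S)=\hat\Sigma^{-1/2}D_t\Gamma_t\hat\Gamma^{-1/2},\qquad
E(e_te_t^\top\mid S)=\hat\Sigma^{-1/2}(\Sigma(S_t)+D_t\Gamma_tD_t^\top)\hat\Sigma^{-1/2}.
$$

By Lemma 1, $\Gamma_t-\Gamma$ has Frobenius norm $O(1)$ and operator norm $O(\delta)$, as do the blocks of $\theta$. Expanding gives a constant, the term $\sigma_t\theta$, and remainders. Each remainder has one factor of Frobenius norm $O(1)$ and another of operator norm $O(\delta)$. Centering removes the constant.

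Up to a constant, $\langle v,z_t\rangle$ is a quadratic form in the conditionally Gaussian vector $\mathbf x_t=(e_t,x_t)$. Its matrix $M_v$ satisfies $\|M_v\|\le C\|v\|$ and $\|M_v\|_{op}\le C\varsigma(v)$. This gives the tail bound. The covariance of two such forms is $2\operatorname{tr}(M_vC_{ts}M_{v'}C_{ts}^\top)$, where $C_{ts}=\operatorname{Cov}(\mathbf x_t,\mathbf x_s\mid S)$. By Lemma 1, $C_{ts}$ is within $O(\delta)$, in operator norm, of its value at $\theta=0$ with an exact pilot. In that case the scores are martingale differences with identity covariance.

(b) As functions of the underlying standard Gaussians, $\|z_t\|$ and $\|z_t\pm z_s\|$ have gradients $O_\prec(\sqrt d)$. By the Gaussian Poincaré inequality for higher moments, their conditional fluctuations are $O_\prec(\sqrt d)$. Part (a) gives their conditional second moments. Since $\sqrt d\le C\delta\sqrt K$, polarization proves the claim.

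(c) For two sequences $\mathbf a,\mathbf a'$ of at most $T$ vectors in $\mathbb R^{(p+1)d}$, let $\mathcal M(\mathbf a,\mathbf a')$ have columns $\mathbf a_t\otimes\mathbf a'_t$. Suppose that they are jointly centered Gaussian, with stacked covariances at most $s^2I$ and $s'^2I$. If $\mathbf g,\mathbf g'$ are independent standard Gaussian sequences, then

$$
E\|\mathcal M(\mathbf a,\mathbf a')-E\mathcal M(\mathbf a,\mathbf a')\|_{op}^k\le(2ss')^kE\|\mathcal M(\mathbf g,\mathbf g')\|^k_{op}. \tag{14}
$$

To see this, use Jensen's inequality to replace the expectation by an independent copy $\mathcal M(\tilde{\mathbf a},\tilde{\mathbf a}')$. With $\mathbf a_\pm=(\mathbf a\pm\tilde{\mathbf a})/\sqrt2$, the difference equals $\mathcal M(\mathbf a_+,\mathbf a'_-)+\mathcal M(\mathbf a_-,\mathbf a'_+)$. Each term has independent arguments. Adding independent Gaussians to raise the covariances to $s^2I$ and $s'^2I$ can only increase the moments, again by Jensen's inequality.

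Apply (F3), truncating the columns at norm $Cd$ and adding columns if necessary. It gives $\|\mathcal M(\mathbf g,\mathbf g')\|_{op}\le C\sqrt T$ outside an event of probability $Ce^{-d/C}$. So for each $k$ and all large $T$, the right side of (14) is at most $(Css'\sqrt T)^k$, with $C$ independent of $k$. Take $\mathbf a=\mathbf a'=\mathbf x$, given $S$, and use (a) for the conditional means.

(d) On the $N\approx\epsilon T/J$ retained dates, the stacked $\mathbf x_t$ have conditional covariance $I+O(\delta+\rho_1^J)$. So $\mathbf x=\mathbf g+R\mathbf g$, where $\|R\|_{op}\le C(\delta+\rho_1^J)$ and $\mathbf g$ is standard Gaussian and independent of $S$. Let $z_t^\circ$ be the score (5) built from $\mathbf g_t$. These scores are independent and isotropic.

Apply (14) to $(R\mathbf g,\mathbf x)$ and $(\mathbf g,R\mathbf g)$. W.h.p., the matrices with columns $z_t$ and $\sigma_t\theta+z^\circ_t$ differ by at most $C(\delta+\rho_1^J)\sqrt T$ in operator norm. Their sample covariances then differ by at most $CJ\rho_1^J/\epsilon+o(1)$, which is small for large $J$.

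Enlarge $\Pi$ to rank $k=\lfloor\epsilon_1K\rfloor\le N$. As in (b), $\max_t\|\Pi z^\circ_t\|\le2\sqrt k$ w.h.p. By (F3) and truncation, the sample second moment of $\Pi z_t^\circ$ is within $C\sqrt{k/N}+o(1)$ of $\Pi$, w.h.p. The sample averages of $\Pi z^\circ_t$ and $\sigma_t\Pi z^\circ_t$ have squared norms at most $Ck/N+o_p(1)$, because the off-diagonal terms have total variance $O(k/N^2)$. The sample variance of $\sigma_t$ tends to one. Taking $\epsilon_1$ small finishes the proof. ∎

Let $\phi$ be a function with bounded first and second derivatives. For fixed $v\in\mathbb H$, define

$$
f_t(v)=\phi\big(\|v\|^2,\langle v,z_{t-L}\rangle,\dots,\langle v,z_{t+L}\rangle\big),\qquad \mu(v)=Ef_t(v)z_t,\qquad \psi(v)=Ef_t(v)^2,
$$

$$
G_b(v)=n^{-1}\sum_tf_t(v)z_t,\qquad\Xi_t(v)=f_t(v)z_t-\mu(v),\qquad N_b(v)=n^{-1}\sum_t\Xi_t(v).
$$

The sums run over dates whose window lies in block $b$. The sequence $\Xi_t(v)$ is $2\ell$-dependent. By Lemma 3(a), $\mu$ and $\psi$ are bounded and Lipschitz on bounded sets.

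Call a random vector $v$ *stable* if $v\prec1$ and resampling any one $\omega_r$ changes it by $O_\prec(T^{-1/2})$. By telescoping, the same then holds when $O(\ell)$ innovations are resampled.

**Lemma 4.** *If $v$ is stable, then $\langle v,z_t\rangle\prec1$, and $G_b(v)$, $H_b^rv$ and $H_0v$ are stable. W.h.p., $G_b$ has a bounded Lipschitz constant on each bounded set, and $H_b^r$ and $H_0$ have bounded operator norms.*

*Proof.* Let $v'$ be $v$ after resampling the innovations that enter $z_t$. By independence, $\langle v',z_t\rangle\prec1$. Also $\|z_t\|\|v-v'\|\prec1$. This proves the first claim. Next,

$$
\|G_b(v)-G_b(v')\|\le C(1+\|\mathbf Z\|_{op}^2/T)(1+\|v\|+\|v'\|)\|v-v'\| \tag{15}
$$

for all $v,v'$, and $\|G_b(0)\|\le C\|\mathbf Z\|_{op}/\sqrt T$. With Lemma 3(c), this gives $G_b(v)\prec1$ and the Lipschitz claim. Lemma 3(c) also gives the operator norms.

Resampling one $\omega_r$ changes the argument $v$, whose effect is controlled by (15). It also changes $O(\ell)$ summands. By the first claim, each of these is $O_\prec(\sqrt K/n)$ before and after the change. So $G_b(v)$ is stable, and so is the block mean $\bar z_b$. For the linear choice $f_t(v)=\sum_i\varpi_i\langle v,z_{t+i}\rangle$, we have

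$$
H^r_bv=G_b(v)-\varpi_0v-\Big(\sum_i\varpi_i\Big)\langle\bar z_b,v\rangle\bar z_b+O_\prec(T^{-1/2}), \tag{16}
$$

where the remainder collects edge terms. Hence $H_b^rv$ is stable. The argument for $H_0$ is the same. ∎

Call $v$ *nearly stable on $\mathcal B$* if, for each $\eta>0$, there is a uniformly bounded stable $v'$ with $\limsup_TP(\|v-v'\|>\eta)\le\eta$, where $v'$ uses only the innovations of the start-up segment and of the blocks in $\mathcal B$. By Lemma 4 and projection onto large balls, this property is preserved by sums, $o_p(1)$ perturbations, maps that are Lipschitz on bounded sets, $H_0$, and $G_b$ and $H_b^r$ for $b\in\mathcal B$.

The next lemma is the main step. It shows that the errors from different blocks are orthogonal, although each depends on the data of the other.

**Lemma 5.** *For $b\in\mathcal B$, let $v_b$ be nearly stable on $\mathcal B\setminus b$. Then, for $b\ne b'$,*

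$$
\langle N_b(v_b),\theta\rangle=o_p(1),\qquad\|N_b(v_b)\|^2=\frac Kn\psi(v_b)+o_p(1),\qquad\langle N_b(v_b),N_{b'}(v_{b'})\rangle=o_p(1).
$$

*Proof.* By Lipschitz continuity, we may assume that each $v_b$ is bounded, stable and free of the innovations of block $b$. For the first two claims, condition on $v_b$. The first inner product has mean zero and variance $O(\ell/n)$.

Expand $\|N_b\|^2=n^{-2}\sum_{t,s}\langle\Xi_t,\Xi_s\rangle$. By Lemma 3(b) and the law of large numbers, the diagonal gives $(K/n)\psi(v_b)+o_p(1)$. Pairs with $0<|t-s|\le2\ell$ contribute $O_\prec(\delta)$. The remainder is $2n^{-1}\sum_t\langle\Xi_t,\bar\Xi_t\rangle$, where $\bar\Xi_t=n^{-1}\sum_{s<t-2\ell}\Xi_s$. These summands are centered and are uncorrelated at distances above $2\ell$. Their second moments are at most $CE\|\bar\Xi_t\|^2\le C\ell$. So the remainder has second moment $O(\ell^2/n)$.

For the third claim, put $N'=N_{b'}(v_{b'})$ and $X=\langle N_b(v_b),N'\rangle$. Then

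$$
E[X\tanh X]=n^{-1}\sum_{t}E\big[\langle\Xi_t(v_b),N'\rangle\tanh X\big].
$$

Fix $t$, and let a star denote resampling of the innovations that enter $\Xi_t$. This leaves $v_b$ unchanged. The triple $(v_b,N'^*,X^*)$ is independent of the original innovations, so

$$
E[\langle\Xi_t(v_b),N'^*\rangle\tanh X^*]=0,\qquad\langle\Xi_t(v_b),N'^*\rangle\prec1 .
$$

Stability gives $X-X^*\prec T^{-1/2}$ and $N'-N'^*\prec T^{-1/2}$. Since $f_t(v_b)\prec1$ and $\mu(v_b)$ is bounded, it remains to control $\langle z_t,N'-N'^*\rangle$.

Condition on everything except the innovations of block $b'$. This fixes $z_t$, $v_{b'}$ and $v_{b'}^*$. Then

$$
\langle z_t,N'-N'^*\rangle=n^{-1}\sum_{s\in b'}\langle z_t,\Xi_s(v_{b'})-\Xi_s(v^*_{b'})\rangle
$$

is an average of centered $2\ell$-dependent terms. By Lemma 3(a), its conditional second moment is at most

$$
C(\ell/n)\|z_t\|^2\|v_{b'}-v_{b'}^*\|^2\prec T^{-1}.
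$$

Thus $E[X\tanh X]\to0$, which forces $X\to_p0$. ∎

We now prove the theorem.

**Step 1: choice of $L$ and $\epsilon$.** For given weights, put $\beta=\sum_i\varpi_i\lambda^{|i|}$ and $\beta_2=\sum_{i,i'}\varpi_i\varpi_{i'}\lambda^{|i-i'|}$. Note that $\beta_2\le(1+|\lambda|)/(1-|\lambda|)$. At the grid point $r$ nearest to $\lambda$, $\beta\to\sqrt{c(\lambda)}$ as $L\to\infty$. Since $\Delta>\Delta_*$, for large $L$ and small $\epsilon$ we have, with a fixed margin,

$$
\beta^2\Delta^2>\kappa/(1-5\epsilon). \tag{17}
$$

Put $\kappa'=\kappa/(1-4\epsilon)$, and let $\tilde\Psi$ be $\Psi$ with $(m^{(L)},\kappa')$ in place of $(m,\kappa)$. Regressing $\sigma_0$ on $\sum\varpi_i\xi_i$ gives $m^{(L)}(q)\ge\beta^2q/(1+\beta_2q)$. So $\tilde\Psi(q)>q$ on an interval $(0,q_1]$ that does not depend on large $L$ or small $\epsilon$.

Fix a small $\eta'>0$. Since $\Psi(q)>q$ on $(0,q_-)$ and $\tilde\Psi\to\Psi$ uniformly, we can fix $L$ and $\epsilon$ so that

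$$
\tilde\Psi(q)>q\quad\text{on }(0,q_--\eta']. \tag{18}
$$

We also require $|m_j^{(L)}-m_j|\le\eta'$ and $1/\epsilon>2\sqrt\Delta\max|\sigma_t|$. The constant $B$ is chosen last, with $B\ge(k_0+k_1)/\epsilon$. This ensures that $\lim K/(n|\mathcal B|)\le\kappa'$ for every set of blocks that occurs.

**Step 2: the initial value.** Fix $r$ and a bounded deterministic $v_0$. Define

$$
v_k(\mathcal B)=|\mathcal B|^{-1}\sum_{b\in\mathcal B}H_b^rv_{k-1}(\mathcal B\setminus b),
$$

so that $U^rv_0=\nu^{-k_0}v_{k_0}$. For the linear choice of $f_t$, Lemma 3(a) gives

$$
\mu(v)=\beta\langle\theta,v\rangle\theta+\varpi_0v+O(\delta),\qquad\psi(v)=\|v\|^2+\beta_2\langle\theta,v\rangle^2+O(\delta).
$$

Also $\langle\bar z_b,v\rangle=o_p(1)$ when $v=O_p(1)$ is independent of block $b$. By (16) and Lemma 5, $\langle\theta,v_k\rangle\to_pa_k$ and $\|v_k\|^2\to_pn_k$, where

$$
a_k=\beta\Delta a_{k-1},\qquad n_k\le\beta^2\Delta a_{k-1}^2+\kappa'(n_{k-1}+\beta_2a_{k-1}^2). \tag{19}
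$$

First take unit vectors $v_0\perp\theta$. Then $\|U^rv_0\|^2\le(1-\epsilon)^{k_0}+o_p(1)$. This holds uniformly in $v_0$, since the sequence was arbitrary. Average over an orthonormal basis containing $\theta/\|\theta\|$, on the event that the operator norms are bounded. This gives $\|U^r\|^2\le2(1-\epsilon)^{k_0}K$ w.h.p. Since $\operatorname{rank}\chi(U^r)\le16\|U^r\|^2$,

$$
\operatorname{rank}V\le64L(1-\epsilon)^{k_0}K\quad\text{w.h.p.} \tag{20}
$$

Next take $v_0=\theta$ and the grid point of Step 1. By (19),

$$
\frac{n_k}{a_k^2}\le\frac1\Delta+\frac{\kappa'}{\beta^2\Delta^2}\Big(\frac{n_{k-1}}{a_{k-1}^2}+\beta_2\Big).
$$

By (17), this ratio is bounded independently of $k$ and $B$. Consider the spectral measure of $U^r$ at $\theta/\|\theta\|$. Its limiting mean exceeds one, again by (17), and its second moment is at most a constant times its squared mean. By the Paley–Zygmund inequality, it puts a fixed positive mass on $[1/2,\infty)$. Hence $\theta^\top V\theta\ge c_1$ w.h.p., where $c_1>0$ does not depend on $k_0$ or $B$. Also $\|V\|_{op}\le2L$.

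Choose $\eta_0$ small in terms of $c_1$, $L$ and $\Delta$. Take $J$ and $\epsilon_1$ from Lemma 3(d), and choose $k_0$ so that the bound in (20) is at most $\epsilon_1K$. Since $V$ is independent of the start-up segment, w.h.p.

$$
\|VH_0V-V\theta\theta^\top V\|_{op}\le4L^2\eta_0 .
$$

So the leading eigenvalue of $VH_0V$ is separated from the rest by a fixed interval. By the Davis–Kahan theorem, the leading eigenvector $u$, suitably signed, is close to $V\theta/\|V\theta\|$. Hence $\langle u,\theta\rangle\ge c_2>0$ w.h.p., with $c_2$ independent of $B$.

The separation means that, w.h.p., $\langle u,\theta\rangle u=\tilde\chi(VH_0V)\theta$ for a fixed continuous function $\tilde\chi$. Approximate $\chi$ and $\tilde\chi$ uniformly by polynomials. The right side is then approximated by a polynomial in $H_0$ and the $H_b^r$, applied to $\theta$. By Lemma 4, $u$ is nearly stable on $\mathcal B$.

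Clipping preserves both conclusions. Capping singular values is projection onto a convex set containing zero, so it is Lipschitz and does not increase the norm. For a unit vector with singular values $s_i$, it changes the overlap by at most

$$
\varsigma(\theta)\sum_i(s_i-1/\log T)_+\le\delta\log T\to0 .
$$

If the overlap is bounded below, so is the norm after capping. Clipping therefore loses at most $o(1)$ of overlap and yields $\varsigma(u)\le C/\log T$.

**Step 3: the EM iterations.** Replacing an input $u$ by $-u$ swaps the fitted labels and replaces $g_b$ by $-g_b$. We may therefore orient each input to have positive overlap.

Suppose that each $u_b=u_{k-1}(\mathcal B\setminus b)$ is nearly stable on $\mathcal B\setminus b$, with $\varsigma(u_b)=o_p(1)$. Suppose also that $\gamma_b=\langle u_b,\theta\rangle$ satisfies $\gamma_b^2\ge q-o_p(1)$ for some $q>0$. Condition on $u_b$, which is independent of block $b$.

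By Lemma 3(a) and (F1), each fixed window of $(\sigma_t,\langle u_b,z_t\rangle)$ follows (3) with parameter $\gamma_b^2$ in the limit, and all moments converge. The law of large numbers shows that the fitted parameters are consistent. It also gives $\langle u_b,\bar z_b\rangle=o_p(1)$.

Now take $v=\gamma_bu_b$ and

$$
\phi(q,h_{-L},\dots,h_L)=\frac{E\big[\sigma_0\exp\sum_i(h_i\sigma_i-q\sigma_i^2/2)\big]}{E\big[\exp\sum_i(h_i\sigma_i-q\sigma_i^2/2)\big]}.
$$

This function and all its derivatives are bounded. It is the posterior mean in (3), evaluated at $h_i=\sqrt q\,\xi_i$, and $\partial_{h_0}\phi$ is the posterior variance. Both are uniformly Lipschitz in the transition probabilities near their true values. The sample mean of $f_t(v)$ tends to zero. Lemma 3(c) therefore lets us remove the estimated parameters and the demeaning:

$$
g_b=G_b(v)-E[\partial_{h_0}\phi]\,v+o_p(1). \tag{21}
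$$

To compute $\mu(v)$, take any unit $v'$ and condition on $S$. Up to constants, write $\langle v',z_t\rangle=\mathbf g^\top M'\mathbf g$ and $\langle v,z_{t+i}\rangle=\mathbf g^\top M_i\mathbf g$, with $\mathbf g$ standard Gaussian. Gaussian integration by parts gives

$$
\operatorname{Cov}(f_t,\langle v',z_t\rangle\mid S)=\sum_iE\big[\partial_{h_i}\phi\cdot2\mathbf g^\top M'M_i\mathbf g\mid S\big].
$$

The last factor has mean $\operatorname{Cov}(\langle v',z_t\rangle,\langle v,z_{t+i}\rangle\mid S)$. Its standard deviation is at most $C\|M'\|\|M_i\|_{op}\le C\varsigma(v)$. These bounds are uniform in $v'$, so Lemma 3(a) yields, in norm,

$$
\mu(v)=E[f_t\sigma_t]\,\theta+E[\partial_{h_0}\phi]\,v+o(1).
$$

Both $E[f_t\sigma_t]$ and $\psi(v)$ equal $m^{(L)}(\gamma_b^2)+o(1)$. With (21), this gives

$$
g_b=m^{(L)}(\gamma_b^2)\,\theta+N_b(\gamma_bu_b)+o_p(1).
$$

In particular, $g_b$ is nearly stable on $\mathcal B$. By Lemma 5, the inner products $\langle g_b,g_{b'}\rangle$ are positive and bounded away from zero, w.h.p. So the sign rule recovers our orientation, up to one common sign.

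Let $\bar g$ and $\bar m$ be the averages of $g_b$ and $m^{(L)}(\gamma_b^2)$ over $\mathcal B$. Lemma 5 gives

$$
\langle\bar g,\theta\rangle=\Delta\bar m+o_p(1),\qquad\|\bar g\|^2\le\Delta\bar m^2+\kappa'\bar m+o_p(1).
$$

After clipping, $\langle u_k(\mathcal B),\theta\rangle^2\ge\tilde\Psi(q)-o_p(1)$, and the other hypotheses also hold at level $k$.

Start from $q=\min(c_2^2,q_--\eta')$. By (18), continuity and monotonicity, some finite number $k_1$ of iterations of $\tilde\Psi$ exceeds $q_--\eta'$. This number does not depend on $B$, which we now fix. Then

$$
\gamma^2:=\langle\hat u,\theta\rangle^2\ge q_--\eta'\quad\text{w.h.p.}
$$

This proves the first assertion.

**Step 4: the risk.** Orient $\hat u$ so that $\gamma>0$. It is independent of the final segment, so the fit there is consistent, as in Step 3. The truncation at $1/\epsilon$ is inactive w.h.p. Hence $\hat\vartheta=\gamma\tilde\sigma\hat u+o_p(1)$, where $\tilde\sigma$ is the posterior mean of $\sigma_{T+j}$ computed from the last $L+1$ index values under (3) with $q=\gamma^2$. The loss is bounded and equals

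$$
\Delta\sigma_{T+j}^2-2\gamma^2\tilde\sigma\sigma_{T+j}+\gamma^2\tilde\sigma^2+o_p(1).
$$

Its expectation given $\hat u$ is $\Delta-\gamma^2m_j^{(L)}(\gamma^2)+o_p(1)$. Since $qm_j(q)$ is continuous and nondecreasing, taking $\eta'$ small proves the bound on $R_j$.

For $R^F$, note that $\hat u$ is independent of the truncated $x_{T+1}$. Given $\hat u$, the quadratic forms $\|\hat ux_{T+1}\|^2$, $\langle\hat ux_{T+1},\theta x_{T+1}\rangle$ and $\|\theta x_{T+1}\|^2$ have bounded moments. Their means are $1$, $\gamma$ and $\Delta$ up to $o(1)$, and their variances vanish because $\varsigma(\hat u)+\varsigma(\theta)\to_p0$. The pilot errors contribute $o(1)$. So $R^F$ obeys the same bound as $R_1$. ∎
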